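\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\1}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}

\begin{document}

\title{On the pseudo MLE in a misspecified cusp-type\\ change-point model: a
  short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arrival time of a Poissonian signal with a cusp-type front is estimated by
maximum likelihood, using a wrong value of the signal level. Chernoyarov,
Dachian and Kutoyants found the limit, the rate of convergence, the limit
distribution and the asymptotics of all the moments of this estimator. We give
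a short proof of their theorem under the same hypotheses. Because the front is
monotone, the centered log-likelihood is a conditional expectation of a
martingale. Doob's inequality then gives both the tightness of this process
and the tail bound for the estimator, with no chaining and no estimate of
higher moments of the increments.
\end{abstract}

\section{Introduction}

When the law of the data lies outside the fitted family, the maximum
likelihood estimator (MLE) typically approaches the parameter value closest to
this law in the Kullback-Leibler sense. For regular families the theory goes
back to Huber~\cite{Hub67}. For singular families, misspecification can also
change the rate of convergence; see~\cite{CKT18,SBK16} for models with jumps.

A cusp is a milder singularity than a jump: the function is continuous, but
behaves like a power of order $\kappa\in(0,1/2)$, so that the Fisher
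information is infinite. The estimation of its location was studied by Prakasa
Rao~\cite{PR68} for densities and by Dachian~\cite{D03} for Poisson
intensities; a survey is given in~\cite{DKKN18}. With $n$ observations and a
correct model, the error is of order $n^{-1/(2\kappa+1)}$. Chernoyarov,
Dachian and Kutoyants treated misspecified cusps, first in Gaussian white
noise~\cite{CDK18} and then for a Poissonian signal of wrongly specified
level~\cite{CDK22}. In the latter problem they obtained the rate
$n^{-1/(3-2\kappa)}$, the limit distribution and the convergence of moments.

The proof in~\cite{CDK22}, the only one known to us, relies on a modification
of a general theorem of Ibragimov and Khasminskii~\cite[Theorem~1.10.1]{IH81}.
That theorem passes from pointwise estimates of the likelihood ratio to
estimates of its suprema. To check its conditions, the increments of a power
of the likelihood ratio are bounded through the H\"older and Rosenthal
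inequalities, and the Kullback-Leibler divergence is computed separately on
four intervals.

The present note proves the same theorem without these steps. We use the fact
that the front of the signal is \emph{monotone}. First, this makes the
divergence convex, as a single formula for its derivative shows. Second, after
an independent uniform mark is attached to each observed point, it makes the
centered log-likelihood the average of a martingale over the marks. By Doob's
inequality, its maximum over an interval is then controlled by its value at
the endpoint. Only a variance and a Laplace transform remain to be computed.

We keep the normalization of~\cite{CDK22} and its splitting of the
log-likelihood into noise and drift; the Laplace transform is used there too.
Moving the derivative onto the real signal appears, for smooth signals,
in~\cite{CDK18}. Localizing an estimator and then passing to the limit in the
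argmax is the usual scheme of M-estimation~\cite{KP90,VW96}. Our maximal
inequality is of the kind found by Newman and Wright~\cite{NW82} for
associated variables (see Section~\ref{S4}), but we prove it directly.

\section{Limit theorem for the pseudo MLE}

Let $S,\lambda_0,\delta>0$ and $\kappa\in(0,1/2)$ be given, and let
$\psi(x)=\min\{(x_+/\delta)^\kappa,1\}$, $x\in\RR$. The data
$X^{(n)}=(X_1,\ldots,X_n)$ are independent Poisson processes on $[0,\tau]$.
They are fitted with the \emph{theoretical} intensity
\begin{equation}
\label{theo}
\lambda(\vartheta,t)=S\,\psi(t-\vartheta)+\lambda_0,\qquad
\vartheta\in\Theta=(\alpha-\delta,\beta+\delta)\subset(0,\tau-\delta),
\end{equation}
whereas their \emph{real} intensity is
\begin{equation}
\label{real}
\lambda_*(t)=(S+h)\,\psi(t-\vartheta_0)+\lambda_0,\qquad
\vartheta_0\in(\alpha,\beta).
\end{equation}
The contamination $h$ is taken in the set
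\[
\mathcal{H}=\bigl\{h:\ (S+h+\lambda_0)\ln(1+S/\lambda_0)>S\bigr\}.
\]
Since $\ln(1+x)<x$ for $x>0$, this forces $S+h>0$.

The pseudo likelihood ratio
\[
L\bigl(\vartheta,X^{(n)}\bigr)=\exp\biggl\{\sum_{j=1}^n\int_0^\tau
\ln\lambda(\vartheta,t)\,\dd X_j(t)-n\int_0^\tau[\lambda(\vartheta,t)-1]\,\dd
t\biggr\}
\]
is continuous on the closure $\overline\Theta$. The pseudo MLE
$\hat\vartheta_n$ is any measurable choice of a point of $\overline\Theta$
where its supremum is attained. The Kullback-Leibler divergence is
\[
J(\vartheta)=\int_0^\tau\biggl[\lambda(\vartheta,t)-\lambda_*(t)-\lambda_*(t)
\ln\frac{\lambda(\vartheta,t)}{\lambda_*(t)}\biggr]\dd t.
\]
For $h\in\mathcal{H}\setminus\{0\}$, Proposition~\ref{P1} below shows that $J$
has a unique minimizer $\hat\vartheta\in\Theta$ and that
$0<J''(\hat\vartheta)<\infty$. Put $H=\kappa+1/2$ and\footnote{We correct two
  misprints of~\cite{CDK22}, in both cases following what is used in the
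  proofs there. The integrals defining $L$ are printed with the lower limit
  $\vartheta$ instead of $0$, and the definition of $\Gamma_\kappa$ is printed
  without the square on the left and with a free variable in place of $1$.}
\[
a=\frac{S}{\lambda_0\delta^\kappa},\qquad
\Gamma_\kappa^2=\int_\RR\bigl[(s-1)_+^\kappa-s_+^\kappa\bigr]^2\dd s,\qquad
b=\Biggl(\frac{a\,\Gamma_\kappa\sqrt{\lambda_*(\hat\vartheta)}}
{J''(\hat\vartheta)}\Biggr)^{\frac{2}{3-2\kappa}}.
\]

Let $W^H$ be a two-sided fractional Brownian motion, that is, a continuous
centered Gaussian process with $W^H(0)=0$ and
$\Ex[W^H(u)-W^H(v)]^2=|u-v|^{2H}$. Denote by $\hat u_\kappa$ the point of
maximum of
\[
Y(u)=W^H(u)-u^2/2,\qquad u\in\RR.
\]
As is well known, this point almost surely exists, because $W^H(u)=o(u^2)$ at
infinity. It is almost surely unique, because a continuous Gaussian process on
$\RR$ whose increments all have nonzero variance attains its supremum at two
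points with probability zero~\cite[Lemma~2.6]{KP90}.

\begin{theorem}[Chernoyarov, Dachian and Kutoyants~\cite{CDK22}]
\label{T1}
In the model \eqref{theo}--\eqref{real} with $h\in\mathcal{H}\setminus\{0\}$,
we have $\hat\vartheta_n\to\hat\vartheta$ in probability,
\[
n^{\frac1{3-2\kappa}}\,b^{-1}\bigl(\hat\vartheta_n-\hat\vartheta\bigr)
\Longrightarrow\hat u_\kappa,
\qquad\text{and}\qquad
n^{\frac p{3-2\kappa}}\,\Ex\bigl|\hat\vartheta_n-\hat\vartheta\bigr|^p
\longrightarrow b^p\,\Ex|\hat u_\kappa|^p
\]
for every $p>0$.
\end{theorem}

\begin{proof}
The letters $c$ and $C$ stand for positive constants depending only on the
model. Let $\varphi_n=b\,n^{-1/(3-2\kappa)}$ and
$\varepsilon_n=1/\bigl(n\varphi_n^2J''(\hat\vartheta)\bigr)$; both sequences
tend to zero. Introduce the non-decreasing bounded continuous function
\[
g(x)=\ln\bigl(1+S\psi(x)/\lambda_0\bigr),
\]
so that $\ln\lambda(\vartheta,t)=\ln\lambda_0+g(t-\vartheta)$. The pooled
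points $T_i$ of $X_1,\ldots,X_n$ form a Poisson process of intensity
$n\lambda_*$. For bounded measurable $f$ and for $u\in\RR$, put
\[
\pi_n(f)=\sum_if(T_i)-n\int_0^\tau f\lambda_*\,\dd t,\qquad
f_{n,u}(t)=\varepsilon_n\bigl[g(t-\hat\vartheta-\varphi_nu)-
  g(t-\hat\vartheta)\bigr].
\]
The normalized error $\hat u_n=(\hat\vartheta_n-\hat\vartheta)/\varphi_n$
maximizes, over $\UU_n=(\overline\Theta-\hat\vartheta)/\varphi_n$, the
continuous process
\[
Y_n(u)=\varepsilon_n\ln\frac{L(\hat\vartheta+\varphi_nu,X^{(n)})}
{L(\hat\vartheta,X^{(n)})}=A_n(u)-B_n(u),
\]
where
\[
A_n(u)=\pi_n(f_{n,u}),\qquad
B_n(u)=\frac{J(\hat\vartheta+\varphi_nu)-J(\hat\vartheta)}
{\varphi_n^2\,J''(\hat\vartheta)}.
\]
By Proposition~\ref{P1} and Taylor's formula, $\UU_n\uparrow\RR$ and
\begin{equation}
\label{drift}
B_n(u)\geq cu^2\ \text{ on }\UU_n,\qquad
B_n(u)\longrightarrow u^2/2\ \text{ uniformly on compact sets}.
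\end{equation}
For the process $A_n$, which is defined on all of $\RR$, we need two lemmas.
They are proved in Section~\ref{S3}.

\begin{lemma}
\label{L1}
The finite-dimensional distributions of $A_n$ converge to those of $W^H$.
Moreover, for all $n$ and all $u,v\in\RR$,
\[
\Ex\bigl[A_n(u)-A_n(v)\bigr]^2\leq C|u-v|^{2H},\qquad
\Ex\,e^{A_n(u)}\leq e^{C|u|^{2H}}.
\]
\end{lemma}

\begin{lemma}
\label{L2}
Let $\Phi(x)=x^2$, or $\Phi(x)=e^{\mu x}$ with $\mu>0$. If $I$ is the segment
with endpoints $v$ and $w$, taken in either order, then
\[
\Ex\max_{u\in I}\Phi\bigl(A_n(u)-A_n(v)\bigr)\leq
4\,\Ex\,\Phi\bigl(A_n(w)-A_n(v)\bigr).
\]
\end{lemma}

\emph{Tails.} Since $Y_n(\hat u_n)\geq Y_n(0)=0$, we get $A_n(\hat u_n)\geq
c\hat u_n^2$ from~\eqref{drift}. Apply Markov's inequality, then
Lemma~\ref{L2} with $\Phi(x)=e^x$, $v=0$, $w=\pm(k+1)$, and then
Lemma~\ref{L1}. For $k=0,1,\ldots$ this gives
\begin{equation}
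\label{tail}
\Pb\bigl(k\leq|\hat u_n|\leq k+1\bigr)\leq
e^{-ck^2}\,\Ex\max_{|u|\leq k+1}e^{A_n(u)}\leq 8\,e^{-ck^2+C(k+1)^{2H}}.
\end{equation}
As $2H<2$, it follows that
\begin{equation}
\label{mom}
\sup_n\Ex|\hat u_n|^p<\infty\qquad\text{for every }p>0.
\end{equation}

\emph{Convergence on compact sets.} Cut $K=[-R,R]$ into $m$ cells
$[v_i,v_{i+1}]$ of length $\eta=2R/m$. Two points at distance at most $\eta$
lie in the same cell or in adjacent cells. So the two lemmas, now with
$\Phi(x)=x^2$, give
\[
\Ex\max_{\substack{u,v\in K\\ |u-v|\leq\eta}}\bigl[A_n(u)-A_n(v)\bigr]^2\leq
9\sum_{i=1}^m\Ex\max_{v_i\leq u\leq v_{i+1}}\bigl[A_n(u)-A_n(v_i)\bigr]^2
\leq Cm\eta^{2H}=2CR\,\eta^{2\kappa}.
\]
Thus the modulus of continuity of $A_n$ on $K$ tends to zero in probability as
$\eta\to0$, uniformly in $n$. Together with the convergence of
finite-dimensional distributions, this is the standard criterion for
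$A_n\Longrightarrow W^H$ in $\mathcal{C}(K)$ \cite[Theorem~7.5]{Bil99}.
By~\eqref{drift}, $Y_n\Longrightarrow Y$ in $\mathcal{C}(K)$.

\emph{Conclusion.} Let $F\subset\RR$ be closed. The set $\mathcal{F}$ of
functions in $\mathcal{C}(K)$ which attain their maximum at some point of
$F\cap K$ is closed. For $n$ so large that $K\subset\UU_n$, the event $\hat
u_n\in F\cap K$ implies $Y_n\in\mathcal{F}$. By uniqueness, $Y\in\mathcal{F}$
and $\hat u_\kappa\in K$ together imply $\hat u_\kappa\in F$. Hence, by the
portmanteau theorem,
\[
\limsup_n\Pb(\hat u_n\in F)\leq\Pb(\hat u_\kappa\in F)+\Pb(|\hat u_\kappa|>R)+
\sup_n\Pb(|\hat u_n|>R).
\]
Letting $R\to\infty$ and using~\eqref{mom}, we obtain $\hat
u_n\Longrightarrow\hat u_\kappa$. In particular,
$\hat\vartheta_n-\hat\vartheta=\varphi_n\hat u_n\to0$ in probability. Finally,
\eqref{mom} makes each sequence $|\hat u_n|^p$ uniformly integrable, so
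$\Ex|\hat u_n|^p\to\Ex|\hat u_\kappa|^p$.
\end{proof}

\section{Proofs of the lemmas}
\label{S3}

We first establish the properties of the divergence that were used above.

\begin{proposition}
\label{P1}
Let $h\in\mathcal{H}\setminus\{0\}$. There is a point $\hat\vartheta\in\Theta$
near which $J$ is twice continuously differentiable, with
$J'(\hat\vartheta)=0$, $J''(\hat\vartheta)>0$ and
\[
J(\vartheta)-J(\hat\vartheta)\geq c\,(\vartheta-\hat\vartheta)^2,\qquad
\vartheta\in\overline\Theta.
\]
\end{proposition}

\begin{proof}
The functions $\psi$ and $g$ are absolutely continuous. Their derivatives
$\psi'$ and $g'=S\psi'/(\lambda_0+S\psi)$ are positive and continuous on
$(0,\delta)$, are taken to be zero elsewhere, and are bounded outside any
neighborhood of $0$. For $0\leq\vartheta\leq\tau-\delta$ we have
$\int_0^\tau\lambda(\vartheta,t)\,\dd t=\mathrm{const}-S\vartheta$. Writing
$g(t-\vartheta)=\int_0^\delta g'(x)\1_{\{t>\vartheta+x\}}\dd x$ and using
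Fubini's theorem, we get
\[
J(\vartheta)=\mathrm{const}-S\vartheta-\int_0^\delta
g'(x)\int_{\vartheta+x}^\tau\lambda_*(t)\,\dd t\,\dd x,
\]
and therefore
\begin{equation}
\label{J1}
J'(\vartheta)=\int_0^\delta g'(x)\,\lambda_*(\vartheta+x)\,\dd x-S.
\end{equation}
Like $\lambda_*$, this function is continuous and non-decreasing. Since
$h\in\mathcal{H}$,
\[
J'(\vartheta_0-\delta)=\lambda_0\,g(\delta)-S<0<
(S+h+\lambda_0)\,g(\delta)-S=J'(\vartheta_0+\delta),
\]
while $\int_0^\delta g'\,(\lambda_0+S\psi)\,\dd x=S$ gives
$J'(\vartheta_0)=h\int_0^\delta g'\psi\,\dd x\neq0$. So $J'$ vanishes at some
$\hat\vartheta$ with $0<|\hat\vartheta-\vartheta_0|<\delta$, and this point
lies in $\Theta$.

By~\eqref{J1} and Fubini's theorem, $J'$ is an indefinite integral of
\[
D(\vartheta)=(S+h)\int_0^\delta g'(x)\,\psi'(x+\vartheta-\vartheta_0)\,\dd x
=(S+h)\int_0^\delta\psi'(x)\,g'(x+\vartheta_0-\vartheta)\,\dd x.
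\]
Use the first expression for $\vartheta>\vartheta_0$ and the second for
$\vartheta<\vartheta_0$. The shifted factor then stays away from its
singularity, so $D$ is continuous off $\vartheta_0$ by dominated convergence.
Hence $J''=D$ near $\hat\vartheta$, and $D(\hat\vartheta)>0$ because
$|\hat\vartheta-\vartheta_0|<\delta$.

It follows that $\hat\vartheta$ is the only minimizer of the convex function
$J$. The ratio $[J(\vartheta)-J(\hat\vartheta)]/(\vartheta-\hat\vartheta)^2$,
extended by $J''(\hat\vartheta)/2$ at $\hat\vartheta$, is thus positive and
continuous on the compact set $\overline\Theta$, and we take for $c$ its
minimum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L1}]
For bounded $f$, Campbell's formulas~\cite[Section~3.2]{Kin93} read
\[
\Ex\,\pi_n(f)^2=n\int_0^\tau f^2\lambda_*\,\dd t,\qquad
\ln\Ex\,e^{\pi_n(f)}=n\int_0^\tau\bigl(e^f-1-f\bigr)\lambda_*\,\dd t.
\]
By Taylor's formula, they imply
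\begin{equation}
\label{lap}
\tfrac12\,e^{-\|f\|_\infty}\,\Ex\,\pi_n(f)^2\leq\ln\Ex\,e^{\pi_n(f)}\leq
\tfrac12\,e^{\|f\|_\infty}\,\Ex\,\pi_n(f)^2.
\end{equation}

We have $g(x)=G(ax_+^\kappa)$, where $G(y)=\ln(1+\min\{y,S/\lambda_0\})$ is
$1$-Lipschitz on $[0,\infty)$, $G(0)=0$ and $G'(0)=1$. So the rescaled
functions $g_n(s)=g(\varphi_ns)/(a\varphi_n^\kappa)$ satisfy
\[
g_n(s)\longrightarrow s_+^\kappa,\qquad
|g_n(s)-g_n(r)|\leq|s_+^\kappa-r_+^\kappa|.
\]
The definition of $b$ gives
$n\varepsilon_n^2\varphi_n^{2H}a^2=1/\bigl(\Gamma_\kappa^2
\lambda_*(\hat\vartheta)\bigr)$. Substituting $t=\hat\vartheta+\varphi_ns$, we
find
\[
\Ex\bigl[A_n(u)-A_n(v)\bigr]^2=\frac1{\Gamma_\kappa^2}
\int_{-\hat\vartheta/\varphi_n}^{(\tau-\hat\vartheta)/\varphi_n}
\bigl[g_n(s-u)-g_n(s-v)\bigr]^2\,
\frac{\lambda_*(\hat\vartheta+\varphi_ns)}{\lambda_*(\hat\vartheta)}\,\dd s.
\]
The integrand converges to $[(s-u)_+^\kappa-(s-v)_+^\kappa]^2$ and is at most
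$C$ times this function, whose integral over $\RR$ is
$\Gamma_\kappa^2|u-v|^{2H}$. Hence the left-hand side is at most $C|u-v|^{2H}$
and tends to $|u-v|^{2H}$. As $A_n(0)=0$, the covariances of $A_n$ tend to
those of $W^H$.

Now note that $\|f_{n,u}\|_\infty\leq\varepsilon_ng(\delta)\to0$. Taking
$f=f_{n,u}$ in~\eqref{lap} gives the exponential bound. Taking
$f=\sum_{l=1}^dz_lf_{n,u_l}$, with fixed real $z_l$ and $u_l$, gives
\[
\ln\Ex\exp\Bigl\{\sum_lz_lA_n(u_l)\Bigr\}\longrightarrow
\frac12\,\Ex\Bigl[\sum_lz_lW^H(u_l)\Bigr]^2.
\]
So the moment generating function of $\bigl(A_n(u_l)\bigr)_{l\leq d}$
converges everywhere to that of $\bigl(W^H(u_l)\bigr)_{l\leq d}$, which
implies convergence in distribution.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
For $s\in[0,1]$, put $F_s=f_{n,v+s(w-v)}-f_{n,v}$. We must show that
$\Ex\max_s\Phi(\pi_n(F_s))\leq4\,\Ex\,\Phi(\pi_n(F_1))$. Since $g$ is monotone
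and continuous, we can write $F_s(t)=r_s(t)F_1(t)$, where $s\mapsto r_s(t)$ is
continuous and non-decreasing, $r_0(t)=0$ and $r_1(t)=1$. (If $F_1(t)=0$, take
$r_s(t)=s$.)

Attach to the points $T_i$ independent marks $U_i$, uniform on $[0,1]$, and
set
\[
M(s)=\sum_iF_1(T_i)\,\1_{\{U_i\leq r_s(T_i)\}}-n\int_0^\tau F_s\lambda_*\,\dd
t.
\]
If $\Ex_U$ denotes integration over the marks only, then
\[
\Ex_UM(s)=\pi_n(F_s)\qquad\text{and}\qquad M(1)=\pi_n(F_1).
\]
The pairs $(T_i,U_i)$ form a Poisson process on $[0,\tau]\times[0,1]$
\cite[Section~5.2]{Kin93}, and the sum in $M(s)$ adds up a fixed function over
its points in the growing sets $\{(t,y):y\leq r_s(t)\}$. So $M$ has
independent increments. It is also centered and right-continuous, and has all
exponential moments. Thus $M$ is a martingale and, since $\sqrt\Phi$ is
convex, $N=\sqrt{\Phi(M)}$ is a non-negative submartingale. Jensen's
inequality for $\Ex_U$, followed by Doob's inequality
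$\Ex\sup_sN(s)^2\leq4\,\Ex N(1)^2$, yields
\[
\Ex\max_s\Phi\bigl(\pi_n(F_s)\bigr)\leq\Ex\sup_s\Phi\bigl(M(s)\bigr)\leq
4\,\Ex\,\Phi\bigl(M(1)\bigr)=4\,\Ex\,\Phi\bigl(\pi_n(F_1)\bigr).\qedhere
\]
\end{proof}

\section{Discussion}
\label{S4}

Lemma~\ref{L2} is the only step from pointwise to uniform estimates in the
proof. In the Ibragimov-Khasminskii method, and in the empirical process
approach of~\cite{KP90,VW96}, this step rests on chaining. Here one inequality
is applied twice: on short intervals it gives tightness because $2H>1$, and on
long intervals it gives all the moments because $2H<2$.

The inequality itself belongs to a known family. The increments of $A_n$ over
successive intervals are all decreasing functions of the Poisson
configuration, so they are associated by the Harris-FKG inequality, and Newman
and Wright~\cite{NW82} extended Doob's inequality to sums of centered
associated variables. The marking argument makes this theory unnecessary here.
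Amiri and Dachian~\cite{AD26} also take advantage of transitions going in one
direction, in a different way and for a different model: they use them to
control the Skorokhod $M_1$ modulus of continuity within the
Ibragimov-Khasminskii method.

The same argument also gives a non-asymptotic bound, not stated
in~\cite{CDK22}:
\begin{equation}
\label{dev}
\Pb\bigl(|\hat\vartheta_n-\hat\vartheta|\geq r\bigr)\leq
C\exp\bigl\{-c\,n\,r^{3-2\kappa}\bigr\},\qquad n\geq1,\ r>0.
\end{equation}
Indeed, $|\hat u_n|\leq\tau/\varphi_n$. For $1\leq k\leq\tau/\varphi_n$,
repeat~\eqref{tail} with $\Phi(x)=e^{\mu x}$, where $\mu=\rho k^{1-2\kappa}$
and $0<\rho\leq1$. As $\varepsilon_n$ is a constant multiple of
$\varphi_n^{1-2\kappa}$, we have $\mu\varepsilon_n\leq C$, and \eqref{lap}
gives $\Ex\,e^{\mu A_n(u)}\leq e^{C\mu^2|u|^{2H}}$. Therefore
\[
\Pb\bigl(k\leq|\hat u_n|\leq k+1\bigr)\leq
8\exp\bigl\{-(c\rho-C\rho^2)\,k^{3-2\kappa}\bigr\},
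\]
with $c$ and $C$ independent of $\rho$. Fixing $\rho$ small and summing over
$k\geq\lfloor r/\varphi_n\rfloor$ proves~\eqref{dev} for $r\geq\varphi_n$; for
smaller $r$ it suffices to enlarge $C$. By the Borel-Cantelli lemma, the
convergence $\hat\vartheta_n\to\hat\vartheta$ therefore holds almost surely.

\end{document}
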